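# A Converse for Symbol-Wise Hard Decision Decoding and the Limiting Information Rate of Large QAM with Error-Location Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sheikh, Graell i Amat, and Liva showed that symbol-wise hard decision decoding of $M$-QAM achieves the rate $\log M-h_{\mathrm b}(\delta)-\delta\log(M-1)$, where $\delta$ is the symbol error probability. We study how far this rate can be improved. We consider square QAM with uniform input on the Gaussian channel, when inner points are misdetected with probability at most $1/2$. We prove that no code exceeds $(1-\delta)\log M-\delta+O(M^{-1/2})$ under minimum Hamming distance decoding. Thus, for large $M$, an error costs at least one bit more than an erasure. The genie-aided converse for mismatched decoding cannot go below $(1-\delta)\log M-o(1)$. Our bound holds for every decoding metric that is a monotone function of the error locations, and for this larger class we show that it is tight up to $o(1)$ bits as $M\to\infty$. Tightness for the plain Hamming metric remains open for QAM. For that metric, our converse gives the exact mismatch capacity of symmetric noisy typewriter channels with an even alphabet and error probability at least $1/2$.

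## I. Introduction

Hard decision decoding (HDD) is attractive for high-throughput optical links because of its low complexity [1]. A designer who combines it with a large constellation must choose between binary and nonbinary codes, and achievable information rates (AIRs) are a common basis for this choice.

In [2], AIRs were computed for receivers that take hard decisions but still use the channel transition probabilities. In [3], Sheikh, Graell i Amat, and Liva considered decoders that use only the Hamming distance. For a constellation of size $M=2^m$ with symbol error probability $\delta$, they obtained the generalized mutual information

$$I^{\mathsf{gmi}}_{\mathsf{SW}}=m-h_{\mathrm b}(\delta)-\delta\log(M-1).\tag{1}$$

They found it to lie below its bit-wise counterpart and recommended binary codes. They also noted that (1) need not be the largest AIR. For large $M$, (1) equals $(1-\delta)m-h_{\mathrm b}(\delta)+o(1)$. The first term is the rate that would remain if the errors were erasures, and the second is the price of locating them.

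Finding how much of this price is unavoidable is a mismatch capacity problem [4]. In general, the generalized mutual information can be exceeded by product-space, multilevel, and superposition codes [5]–[7]. Single-letter upper bounds were derived in [8]–[10]. The tightest one known to us is the genie-aided bound of Somekh-Baruch [10]. We show in the Appendix that, for large QAM, it assigns a vanishing price to locating the errors.

In this paper, we consider square QAM with uniform input, when inner points are misdetected with probability at most $1/2$. We allow any *location metric*, i.e., any monotone function of the set of positions where a codeword disagrees with the hard decisions. We prove that every AIR is at most

$$(1-\delta)m-\delta+O(M^{-1/2})$$

(Theorem 1). This applies in particular to the decoder of [3]. We then construct codes that attain this rate up to $o(1)$ as $M\to\infty$, with a location metric built from the Hamming distances in short blocks (Theorem 2). For location metrics, therefore, the optimal replacement for $h_{\mathrm b}(\delta)$ in (1) is asymptotically $\delta$: locating an error costs one bit. We do not prove that the plain Hamming metric attains this limit. We do show that our converse is tight for that metric on a family of typewriter channels (Corollary 1).

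The converse uses linear independence of polynomials, a method familiar from zero-error information theory [11], [12]. Low-degree polynomials supported on a prescribed set are also central to [13]. The code construction combines univariate multiplicity codes [14], [15] with nested syndromes as in generalized concatenation [16]. That linearly independent error values can be located with very little extra redundancy is an idea of Metzner and Kapturowski [17].

*Notation:* Logarithms are to base 2, $h_{\mathrm b}$ is the binary entropy function, and $Q$ is the Gaussian tail function. Vectors are in boldface. We write $D(\boldsymbol x,\boldsymbol y)=\{i:x_i\ne y_i\}$ and $d_{\mathrm H}(\boldsymbol x,\boldsymbol y)=|D(\boldsymbol x,\boldsymbol y)|$.

## II. Preliminaries

### A. The Hard-Detection Channel

We consider square QAM with $M=L^2=2^m$ points, indexed by $\mathcal X=\{0,\dots,L-1\}^2$, on the additive white Gaussian noise channel. Let $\theta=\sqrt{3\,\mathsf{SNR}/(M-1)}$, which is half the point spacing divided by the noise standard deviation per dimension.

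The nearest-point detector acts independently on the two dimensions. It turns a level $a$ into $a+Z$, clipped to $\{0,\dots,L-1\}$. Here $Z$ is a symmetric integer random variable with $\Pr\{Z>l\}=Q((2l+1)\theta)$ for $l=0,1,\dots$. We denote the hard decision by $Y$ and the resulting discrete memoryless channel (DMC) by $W(y|x)$.

Every point is misdetected with probability at most $\delta_0=1-(1-2Q(\theta))^2$, with equality for inner points. For uniform input,

$$\delta=1-\bigl(1-2(1-1/L)Q(\theta)\bigr)^2,\qquad (1-1/L)\delta_0\le\delta\le\delta_0,\tag{2}$$

where the lower bound follows from concavity. For QAM we assume throughout that

$$\delta_0\le 1/2,\tag{3}$$

which implies $\theta>1$.

### B. Decoding with Location Metrics

A *location metric* is a real function $q$ on the subsets of $\{1,\dots,N\}$ such that $q(S')\ge q(S)$ whenever $S'\subseteq S$. A codeword is drawn uniformly from a code $\mathcal C\subseteq\mathcal X^N$, and the decoder outputs

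$$\hat{\boldsymbol x}=\arg\max_{\boldsymbol x\in\mathcal C}\;q\bigl(D(\boldsymbol x,\boldsymbol y)\bigr).$$

Ties count as errors. The choice $q(S)=-|S|$ gives the symbol-wise decoder of [3]. Weighted Hamming metrics and bounded distance decoding are other examples.

### C. Achievable Information Rates

Let $P_{\mathcal C}$ be the distribution of a random symbol of a random codeword. As in [3], we consider uniform input. A rate is achievable if it is the limiting rate of a sequence of codes with vanishing error probability and with $P_{\mathcal C}$ tending to the uniform distribution. The limit $N\to\infty$ is taken with $M$ fixed.

Let $C_{\mathsf H}$ be the supremum of the AIRs under the Hamming metric, and $C_{\mathsf{loc}}$ the supremum under arbitrary location metrics. Then

$$I^{\mathsf{gmi}}_{\mathsf{SW}}\le C_{\mathsf H}\le C_{\mathsf{loc}}\le I(X;Y).$$

If the constellation is relabeled at random, independently in each position, the code sees an $M$-ary symmetric channel, whose capacity is (1). Any gain over (1) must therefore come from adapting the code to the constellation.

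## III. Upper Bound on the Achievable Information Rates

### A. An Auxiliary Channel

In this subsection and the next, $W$ is any DMC whose input and output alphabet is a set $\mathcal X$ of size $M\ge3$, and $m=\log M$. For $x\ne x'$, choose numbers $\varphi(x,x')$ such that

$$0\le\varphi(x,x')\le W(x'|x),\qquad \sum_{x'\ne x}\varphi(x,x')\le W(x|x).\tag{4}$$

On input $x$, the auxiliary DMC outputs a set containing $x$:

$$V=\begin{cases}\mathcal X&\text{with probability }1-W(x|x),\\ \{x,x'\}&\text{with probability }\varphi(x,x'),\\ \{x\}&\text{otherwise.}\end{cases}$$

Errors thus become erasures and, in addition, some correct symbols are blurred to a pair. We denote by $I_\varphi(P)$ the mutual information $I(X;V)$ for $X\sim P$. The choice $\varphi=0$ corresponds to the plain erasure argument.

### B. Reduction to List Decoding

We use the duality of binary Reed–Muller codes [18, Ch. 13]. For $0\le\ell<n$, a function $g:\mathbb F_2^n\to\mathbb F_2$ satisfies $\sum_a g(a)f(a)=0$ for all polynomials $f$ of degree at most $\ell$ if and only if $\deg g\le n-\ell-1$.

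**Lemma 1.** *Suppose that $\mathcal C$ has error probability $P_{\mathrm e}$ on $W$ under a location metric, and let $1\le\ell\le N/2$ be an integer. Then there are lists $\mathcal L(\boldsymbol v)\subseteq\mathcal C$ of size at most $2^{Nh_{\mathrm b}(\ell/N)}$ such that, on the auxiliary channel,*

$$\Pr\{\boldsymbol X\notin\mathcal L(\boldsymbol V)\}\le P_{\mathrm e}+2e^{-\ell^2/(2N)}.$$

*Proof:* We proceed in four steps.

*1) The list.* For an output $\boldsymbol v$, let $\mathcal C(\boldsymbol v)$ be the set of codewords $\boldsymbol x'$ with $x_i'\in v_i$ for all $i$. Let $T$ be the set of positions with $|v_i|=2$, and define

$$A(\boldsymbol v)=\{\boldsymbol x'_T:\boldsymbol x'\in\mathcal C(\boldsymbol v)\}.$$

Identifying each pair $v_i$ with $\mathbb F_2$, we view $A(\boldsymbol v)$ as a subset of $\mathbb F_2^T$. The choice of identification does not affect the degree of a polynomial.

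Call $a\in A(\boldsymbol v)$ *isolated* if some polynomial of degree at most $\ell$ equals 1 at $a$ and 0 on the rest of $A(\boldsymbol v)$. These polynomials are linearly independent for distinct $a$. Hence there are at most $\sum_{l\le\ell}\binom Nl\le2^{Nh_{\mathrm b}(\ell/N)}$ isolated points.

Let $\mathcal L(\boldsymbol v)$ consist of the members of $\mathcal C(\boldsymbol v)$ whose restriction to $T$ is isolated and is shared by no other member. This list has the claimed size.

*2) A coupling.* Given an input symbol $x$, first draw a state:

- with probability $2\varphi(x,x')$, the position is *open* with partner $x'$;
- with probability $W(x'|x)-\varphi(x,x')$, the output is fixed to $x'\ne x$;
- with the remaining probability, the output is fixed to $x$.

This is possible by (4). At an open position, a fair coin selects $Y=x$ or $Y=x'$. Set $V=\mathcal X$ if $Y\neq x$, set $V=\{x,x'\}$ if the position is open and $Y=x$, and set $V=\{x\}$ otherwise. Done independently in each position, this realizes both channels.

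Now fix the transmitted codeword $\boldsymbol x$ and all the states. Let $\Omega$ be the set of open positions and $E$ the set of fixed errors. The coins select a uniformly random set $S\subseteq\Omega$ of further errors, giving outputs $\boldsymbol y^S$ and $\boldsymbol v^S$. We have $D(\boldsymbol x,\boldsymbol y^S)=E\cup S$, and the pairs of $\boldsymbol v^S$ lie on $T=\Omega\setminus S$. On $\Omega$, we identify $x_i$ with 0 and its partner with 1.

Let $\mathcal S$ be the family of sets $S\subseteq\Omega$ such that $\boldsymbol y^S$ is decoded correctly, $\boldsymbol x\notin\mathcal L(\boldsymbol v^S)$, and $|S|\ge(|\Omega|-\ell)/2$.

*3) A polynomial for each $S\in\mathcal S$.* Suppose that another member $\boldsymbol x'$ of $\mathcal C(\boldsymbol v^S)$ agreed with $\boldsymbol x$ on $T$. Then $D(\boldsymbol x',\boldsymbol y^S)\subseteq E\cup S$, and decoding would fail by monotonicity. Since $\boldsymbol x\notin\mathcal L(\boldsymbol v^S)$, it follows that the point $\boldsymbol x_T=\boldsymbol 0$ is not isolated. In particular, $\ell<|T|$.

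Thus, among functions on $A(\boldsymbol v^S)$, the indicator of $\boldsymbol 0$ lies outside the subspace of restrictions of polynomials of degree at most $\ell$. Hence some function $g_S$ on $A(\boldsymbol v^S)$ is orthogonal to this subspace and has $g_S(\boldsymbol 0)=1$. Extend it by zero to $\mathbb F_2^T$. By Reed–Muller duality,

$$\deg g_S\le|T|-\ell-1<(|\Omega|-\ell)/2.\tag{5}$$

We regard $g_S$ as a polynomial on $\mathbb F_2^\Omega$ that involves only the variables in $T$. Then $g_S(\boldsymbol 1_S)=1$, where $\boldsymbol 1_S$ is the indicator vector of $S$.

*4) Linear independence.* Order $\mathcal S$ by decreasing $q(E\cup S)$, breaking ties by increasing $|S|$ and then arbitrarily. Suppose that $S,S'\in\mathcal S$ are distinct and $g_S(\boldsymbol 1_{S'})\neq0$. Since $g_S$ is supported on $A(\boldsymbol v^S)$, some $\boldsymbol x'\in\mathcal C(\boldsymbol v^S)$ agrees with $\boldsymbol y^{S'}$ on $\Omega\setminus S$. Outside $\Omega\cup E$, both words equal $\boldsymbol x$. Therefore

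$$D(\boldsymbol x',\boldsymbol y^{S'})\subseteq E\cup S.$$

If $\boldsymbol x'=\boldsymbol x$, then $S'\subsetneq S$. If $\boldsymbol x'\ne\boldsymbol x$, correct decoding of $\boldsymbol y^{S'}$ gives

$$q(E\cup S')>q\bigl(D(\boldsymbol x',\boldsymbol y^{S'})\bigr)\ge q(E\cup S).$$

In both cases $S'$ precedes $S$. The matrix $[g_S(\boldsymbol 1_{S'})]$ is therefore triangular with unit diagonal, and the $g_S$ are linearly independent. By (5) and Hoeffding's inequality,

$$|\mathcal S|\le\sum_{l<(|\Omega|-\ell)/2}\binom{|\Omega|}{l}\le2^{|\Omega|}e^{-\ell^2/(2N)}.$$

The same sum counts the sets excluded from $\mathcal S$ by the size condition. Hence the conditional probability that decoding is correct while $\boldsymbol x\notin\mathcal L(\boldsymbol v^S)$ is at most $2e^{-\ell^2/(2N)}$. Averaging over $\boldsymbol x$ and the states completes the proof. ∎

**Proposition 1.** *Let $\varphi$ satisfy (4). Every sequence of codes with vanishing error probability on $W$ under location metrics satisfies $N^{-1}\log|\mathcal C|\le I_\varphi(P_{\mathcal C})+o(1)$ as $N\to\infty$.*

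*Proof:* Apply Lemma 1 with $\ell=\lceil N^{2/3}\rceil$. Fano's inequality for lists gives

$$H(\boldsymbol X|\boldsymbol V)\le1+Nh_{\mathrm b}(\ell/N)+Nm\Pr\{\boldsymbol X\notin\mathcal L(\boldsymbol V)\}=o(N).$$

The auxiliary channel is memoryless and $I_\varphi$ is concave, so $I(\boldsymbol X;\boldsymbol V)\le NI_\varphi(P_{\mathcal C})$. Adding the two bounds proves the claim. ∎

### C. Application to QAM and Typewriter Channels

**Theorem 1.** *For square $M$-QAM with uniform input and $\delta_0\le1/2$,*

$$C_{\mathsf H}\le C_{\mathsf{loc}}\le(1-\delta)m-\delta\log\Bigl(2-\frac2L\Bigr)+\frac{5Q(3\theta)}{L}.\tag{6}$$

*Proof:* Take $\varphi(x,x')=\min\{W(x'|x),W(x|x')\}$, which satisfies (4) by (3). Let $X$ be uniform, and let $\rho=M^{-1}\sum_{x\ne x'}\varphi(x,x')$ be the probability that $V$ is a pair. Since $\varphi$ is symmetric, a pair leaves exactly one bit of uncertainty. Given an erasure, each input has probability at most $\delta_0/(M\delta)$. By (2),

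$$H(X|V)\ge\delta\bigl(m+\log(1-1/L)\bigr)+\rho.\tag{7}$$

It remains to bound $\rho$. Let $W_1$ be the channel in one dimension. For $a\ne a'$, both $W_1(a'|a)$ and $W_1(a|a')$ are at least $\Pr\{Z=a'-a\}$. Hence

$$\frac1L\sum_{a,a'}\min\{W_1(a'|a),W_1(a|a')\}\ge1-\tau,$$

where $\tau$ is the probability that a level is both clipped and misdetected. Using $Q(u+v)\le Q(u)e^{-uv}$ for $u,v\ge0$, and $\theta>1$,

$$\tau=\frac2L\sum_{a=1}^{L-1}Q\bigl((2a+1)\theta\bigr)\le\frac{2Q(3\theta)}{L(1-e^{-6})}.$$

A minimum of two products is at least the product of the minima, so

$$1-\delta+\rho=\frac1M\sum_{x,x'}\min\{W(x'|x),W(x|x')\}\ge(1-\tau)^2.$$

Thus $\rho\ge\delta-2\tau\ge\delta-5Q(3\theta)/L$. Substituting in (7), and using Proposition 1 and the continuity of $I_\varphi$, gives (6). ∎

Proposition 1 can also be exact at finite $M$ for the plain Hamming metric.

**Corollary 1.** *Let $M\ge4$ be even and $\delta\ge1/2$. Consider the channel on $\mathbb Z_M$ with $W(x|x)=1-\delta$ and $W(x\pm1|x)=\delta/2$. Its mismatch capacity under the Hamming metric, with no constraint on the input distribution, is $(1-\delta)\log(M/2)$.*

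*Proof:* Take $\varphi(x,x\pm1)=(1-\delta)/2$ and $\varphi=0$ otherwise. By cyclic symmetry and concavity, $I_\varphi$ is maximized by the uniform distribution, where it equals $(1-\delta)(m-1)$. For achievability, use only even symbols. Every error then produces an odd output, which disagrees with all codewords. Minimum distance decoding is therefore erasure decoding on an alphabet of size $M/2$. ∎

## IV. Achievable Information Rate for Large Constellations

We now show that Theorem 1 is asymptotically tight for location metrics.

**Theorem 2.** *For square $M$-QAM with uniform input, as $M\to\infty$,*

$$C_{\mathsf{loc}}=(1-\delta)m-\delta+O\bigl(m^{-1/4}\sqrt{\log m}\bigr),$$

*uniformly over all SNRs with $\delta_0\le1/2$. The lower bound is obtained with a metric that depends only on the Hamming distances in consecutive blocks of at most $\sqrt m$ symbols.*

The upper bound follows from Theorem 1. The rest of this section proves the lower bound, with $m$ assumed sufficiently large.

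### A. Inner Syndromes

Let $b=2^t$ be the largest power of two with $b^2\le m/2$. Put $s=b-1$ and $w=\sqrt{b\ln m}$. Let $r$ be the least multiple of $2t$ with $r\ge\delta b+2w$. Then

$$r\le b,\qquad r/b=\delta+O\bigl(m^{-1/4}\sqrt{\log m}\bigr),\tag{8}$$

and $m'=m-rs$ is at least $m/2$. The field $\mathbb F=\mathrm{GF}(2^r)$ contains $\mathrm{GF}(b)=\{\alpha_1,\dots,\alpha_b\}$. Let $\beta_1,\dots,\beta_b$ be distinct nonzero elements of $\mathbb F'=\mathrm{GF}(2^{m'})$.

Write both coordinates of a point $x$ in binary. The $r/2$ least significant bits of the two coordinates form its *fine part* $u(x)\in\mathbb F$. The other $m-r$ bits form its *coarse part*.

Fix nonzero multipliers $\lambda_1,\dots,\lambda_b\in\mathbb F$. In a block $\boldsymbol x\in\mathcal X^b$, put $c_{i,0}=\lambda_iu(x_i)$. Split the coarse part of $x_i$ into $c_{i,1},\dots,c_{i,s-1}\in\mathbb F$ and $c_i'\in\mathbb F'$. For a polynomial $f\in\mathbb F[\xi]$, define

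$$\langle\boldsymbol x,f\rangle=\sum_{i=1}^b\sum_{l=0}^{s-1}c_{i,l}\,f^{[l]}(\alpha_i),$$

where $f^{[l]}(\alpha)$ is the coefficient of $(\xi-\alpha)^l$ in the expansion of $f$ about $\alpha$.

For $0\le k\le b$, the syndrome $\sigma_k(\boldsymbol x)$ consists of

$$\langle\boldsymbol x,\xi^l\rangle\quad(0\le l\le ks),\qquad\sum_{i=1}^bc_i'\beta_i^l\quad(0\le l<k).$$

It has $km+r$ bits, and $\sigma_{k+1}$ extends $\sigma_k$ by $m$ bits.

Call a pair of blocks $(\boldsymbol x,\boldsymbol y)$ *regular* if two conditions hold:

- their coarse parts agree in every position;
- $\sum_{i\in B}\lambda_i\bigl(u(y_i)-u(x_i)\bigr)\ne0$ for every nonempty $B\subseteq D(\boldsymbol x,\boldsymbol y)$.

**Lemma 2.** *Let $\sigma_k(\boldsymbol x')=\sigma_k(\boldsymbol x)$.*

*(a) If $d_{\mathrm H}(\boldsymbol x',\boldsymbol x)\le k$, then $\boldsymbol x'=\boldsymbol x$. In particular, $\sigma_b$ is injective.*

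*(b) If $(\boldsymbol x,\boldsymbol y)$ is regular and $d_{\mathrm H}(\boldsymbol x',\boldsymbol y)\le k$, then $\boldsymbol x'=\boldsymbol x$.*

*Proof:* By linearity, $\langle\boldsymbol x',f\rangle=\langle\boldsymbol x,f\rangle$ whenever $\deg f\le ks$.

(a) Choose $S\supseteq D(\boldsymbol x',\boldsymbol x)$ with $|S|=k$. By Hermite interpolation, the values $f^{[l]}(\alpha_i)$ for $i\in S$ and $l<s$ can be prescribed arbitrarily with $\deg f<ks$. Hence the two blocks have the same $c_{i,l}$. They have the same $c_i'$ because the Vandermonde matrix $(\beta_i^l)_{i\in S,\,l<k}$ is invertible.

(b) Choose $S\supseteq D(\boldsymbol x',\boldsymbol y)$ with $|S|=k$, and let

$$f(\xi)=\prod_{i\in S}(\xi-\alpha_i)^{s}.$$

For $i\in S$, all $f^{[l]}(\alpha_i)$ with $l<s$ vanish. For $i\notin S$, we have $f(\alpha_i)=1$, since it is the $(b-1)$th power of a nonzero element of $\mathrm{GF}(b)$. Outside $S$, $\boldsymbol x'$ equals $\boldsymbol y$, and so differs from $\boldsymbol x$ only in the fine parts. Therefore

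$$0=\langle\boldsymbol x',f\rangle-\langle\boldsymbol x,f\rangle=\sum_{i\in D(\boldsymbol x,\boldsymbol y)\setminus S}\lambda_i\bigl(u(y_i)-u(x_i)\bigr).$$

Regularity forces $D(\boldsymbol x,\boldsymbol y)\subseteq S$. Hence $D(\boldsymbol x',\boldsymbol x)\subseteq S$, and (a) applies. ∎

A block with $K$ errors has $2^K-1$ subset sums that must be nonzero. This is why about one bit per error suffices.

**Lemma 3.** *The multipliers can be chosen so that a uniform input block and its hard decisions form a regular pair with probability at least $1-2m^{-2}$.*

*Proof:* Draw the $\lambda_i$ independently and uniformly from $\mathbb F\setminus\{0\}$.

Given $Z=l$, the coarse bits change for at most a fraction $|l|2^{-r/2}$ of the levels. Moreover, $\mathbb E|Z|=2\sum_{l\ge0}Q((2l+1)\theta)<1$. Hence some coarse part changes with probability at most $2b\,2^{-r/2}\le2b\,2^{-w}$.

The number $K$ of errors is binomial with parameters $(b,\delta)$. By Hoeffding's inequality, it exceeds $\delta b+w$ with probability at most $m^{-2}$.

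If neither event occurs, every error changes the fine part. Each subset sum then vanishes with probability at most $1/(2^r-1)$, so some sum vanishes with probability at most $2^{K+1-r}\le2^{1-w}$.

For large $m$, the three bounds add up to at most $2m^{-2}$. Some fixed choice of multipliers does at least as well as the average. ∎

### B. Outer Code and Decoding Metric

*Proof of Theorem 2:* Fix multipliers as in Lemma 3. Let $N=Jb$, and split each word into blocks $\boldsymbol x_1,\dots,\boldsymbol x_J$. Put $\eta=3m^{-2}$ and $\pi_k=\Pr\{K>k\}$ for $0\le k<b$. Note that $\sum_k\pi_k=\delta b$.

Set $q(S)=1$ if, for every $k$, at most $(\pi_k+\eta)J$ blocks contain more than $k$ elements of $S$. Set $q(S)=0$ otherwise. This is a location metric.

Let $\Sigma_k(\boldsymbol x)=(\sigma_k(\boldsymbol x_j))_{j=1}^J$. For $0\le k<b$, let $\psi_k$ be a uniformly random function with

$$\nu_k=\bigl\lceil J\bigl(m(\pi_k+4\eta)+h_{\mathrm b}(3\eta)+\eta\bigr)\bigr\rceil$$

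output bits. Partition $\mathcal X^N$ into bins according to the value of

$$\bigl(\Sigma_0(\boldsymbol x),\ \psi_0(\Sigma_1(\boldsymbol x)),\ \dots,\ \psi_{b-1}(\Sigma_b(\boldsymbol x))\bigr).$$

The bin index has $\nu=rJ+\sum_k\nu_k$ bits. As $J\to\infty$,

$$\nu/N\to\delta m+r/b+4\eta m+h_{\mathrm b}(3\eta)+\eta=\delta m+r/b+O(1/m).\tag{9}$$

Transmit a uniform word of $\mathcal X^N$, and let $B_k=\{j:d_{\mathrm H}(\boldsymbol x_j,\boldsymbol y_j)>k\}$. Call $(\boldsymbol x,\boldsymbol y)$ *typical* if:

- $\bigl||B_k|-\pi_kJ\bigr|\le\eta J$ for every $k$;
- at most $\eta J$ block pairs are irregular;
- every symbol frequency of $\boldsymbol x$ is within $N^{-1/3}$ of $1/M$.

By Chebyshev's inequality, the pair is typical with probability tending to one. A typical pair has $q(D(\boldsymbol x,\boldsymbol y))=1$.

Fix a typical pair, and suppose that some $\boldsymbol x'\neq\boldsymbol x$ in the same bin has $q(D(\boldsymbol x',\boldsymbol y))=1$. The two words have the same $\Sigma_0$, and $\Sigma_b$ is injective. Hence, for some $k<b$,

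$$\Sigma_k(\boldsymbol x')=\Sigma_k(\boldsymbol x),\qquad\Sigma_{k+1}(\boldsymbol x')\ne\Sigma_{k+1}(\boldsymbol x).$$

At least $(1-\pi_k-2\eta)J$ indices $j$ have $(\boldsymbol x_j,\boldsymbol y_j)$ regular and $d_{\mathrm H}(\boldsymbol x_j',\boldsymbol y_j)\le k$. By Lemma 2(b), each of them has $\boldsymbol x_j'=\boldsymbol x_j$, and thus lies outside $B_k$. At most $(1-\pi_k+\eta)J$ indices lie outside $B_k$. So the two words differ in at most $3\eta J$ blocks outside $B_k$.

In a block where they differ, only the $m$ new bits of $\sigma_{k+1}$ can change. Consequently, $\Sigma_{k+1}(\boldsymbol x')$ belongs to a set that depends only on $(\boldsymbol x,\boldsymbol y,k)$ and has size at most

$$2^{Jh_{\mathrm b}(3\eta)}\,2^{m(\pi_k+4\eta)J}\le2^{\nu_k-\eta J}.$$

The probability that a member of this set other than $\Sigma_{k+1}(\boldsymbol x)$ collides with it under $\psi_k$ is at most $2^{-\eta J}$. Summing over $k$, such an $\boldsymbol x'$ exists with probability at most $b\,2^{-\eta J}$.

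Declare a failure if the pair is atypical or such an $\boldsymbol x'$ exists. We can fix the functions $\psi_k$ so that the failure probability $p_J$ tends to zero. Bins with fewer than $2^{Nm-\nu-2}$ words have total probability at most $1/4$. Bins whose conditional failure probability exceeds $2p_J$ have total probability at most $1/2$.

Take as the code a bin of neither kind. Its error probability vanishes, its symbol distribution tends to the uniform one, and its rate is at least $m-(\nu+2)/N$. The theorem follows from (8) and (9). ∎

## V. Numerical Results

Table I evaluates (6) for two of the constellations considered in [3]. It also lists the bit-wise AIR of [3], $I^{\mathsf{gmi}}_{\mathsf{BW}}=m(1-h_{\mathrm b}(\bar\epsilon))$, where $\bar\epsilon$ is the average bit error probability with Gray labeling.

**Table I.** Rates in bits per symbol.

| $M$ | $\theta$ | SNR (dB) | $\delta$ | $I^{\mathsf{gmi}}_{\mathsf{SW}}$ | Bound (6) | $I^{\mathsf{gmi}}_{\mathsf{BW}}$ | $(1-\delta)m$ | $I(X;Y)$ |
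|---|---|---|---|---|---|---|---|---|
| 64 | 1.5 | 16.7 | 0.220 | 3.92 | **4.50** | 4.57 | 4.68 | 4.77 |
| 256 | 1.5 | 22.8 | 0.235 | 5.34 | **5.91** | 6.39 | 6.12 | 6.68 |
| 256 | 2 | 25.3 | 0.083 | 6.92 | **7.26** | 7.32 | 7.33 | 7.41 |

The AIR comparison in [3] is between two lower bounds. At each point in the table, our upper bound for symbol-wise decoding lies below the bit-wise AIR. At these points, no code decoded with a symbol-wise location metric can match binary coding. In the first and third rows, neither the plain erasure argument nor $I(X;Y)$ gives this conclusion.

At very high SNR with $M$ fixed, (6) is weaker than $I(X;Y)$. The construction of Section IV requires constellations far larger than those used in practice. Its role is to show that the one-bit price cannot be raised for location metrics.

## VI. Conclusion

We derived a converse for symbol-wise HDD that holds for all codes and all location metrics. For square QAM with uniform input and $\delta_0\le1/2$, the largest AIR over this class of metrics is $(1-\delta)\log M-\delta+o(1)$ as $M\to\infty$. In this limit, the rate of [3] can be raised by exactly $h_{\mathrm b}(\delta)-\delta$ bits per symbol. This gain is largest at $\delta=1/3$, where it equals $\log(3/2)\approx0.585$. For the plain Hamming metric, the same quantity is an upper bound on the limiting gain, and the exact value remains open.

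## Appendix: Comparison with the Genie-Aided Bound

For the Hamming metric, the bound of [10, Theorem 1] is the maximum over input distributions of the minimum of $I(X;G)$ over *admissible* genie outputs $G$, jointly distributed with $(X,Y)$. Admissibility means the following. Let $U$ be generated from $(X,G)$ by any channel, and let $\tilde X$ be a conditionally independent copy of $X$ given $(U,G)$. Then $\Pr\{\tilde X=Y\}\ge\Pr\{X=Y\}$.

**Proposition 2.** *Let $X$ be uniform, and let $W$ be the QAM channel with $\delta_0\le1/2$ or the channel of Corollary 1. As $M\to\infty$, uniformly over admissible $G$,*

$$I(X;G)\ge(1-\delta)m-o(1).$$

*Proof:* Fix a value $g$ of $G$. Let $\mu$ be the conditional distribution of $X$, and let $W_g$ be the conditional channel from $X$ to $Y$.

Take distinct $x,x'$ in the support of $\mu$. Let $U=X$, except that, when $G=g$ and $X\in\{x,x'\}$, $U$ takes a special value with probability $\min\{\mu(x),\mu(x')\}/\mu(X)$. Given this value, $X$ is uniform on $\{x,x'\}$. Otherwise $\tilde X=X$. Admissibility therefore gives

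$$W_g(x|x)+W_g(x'|x')\le W_g(x'|x)+W_g(x|x').\tag{10}$$

This holds trivially for $x=x'$.

Let $\mathcal N(x)$ be the set of points within $m$ steps of $x$ in each coordinate, with steps counted cyclically for $\mathbb Z_M$. For large $M$, we have $|\mathcal N(x)|\le M^{1/8}$ and $m\ge8$. Define

$$p=\max_x\mu(x),\qquad\omega=\min_x\mu\bigl(\mathcal X\setminus\mathcal N(x)\bigr),$$

$$\kappa=\Pr\{Y=X\mid g\},\qquad\zeta_g=\Pr\{Y\notin\mathcal N(X)\mid g\}.$$

Multiply (10) by $\mu(x)\mu(x')$. Summing over all pairs gives $\kappa\le p$. Summing over the pairs with $x'\notin\mathcal N(x)$ gives $\kappa\omega\le\zeta_g$.

Let $\Delta_g=H(\mu)-(1-\kappa)m$. Fano's inequality gives $\Delta_g\le h_{\mathrm b}(p)-(p-\kappa)m$. We distinguish three cases, using $\max_a\{h_{\mathrm b}(a)-ca\}=\log(1+2^{-c})$.

1. If $\kappa\le p/2$, then $\Delta_g\le h_{\mathrm b}(p)-pm/2\le\log(1+M^{-1/2})$.

2. Suppose that $\omega\le(1-p)/2$. Describe $X$ by stating whether it equals a fixed most likely point and, if not, whether it lies in the neighborhood attaining $\omega$, followed by its index. This gives
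$$H(\mu)\le h_{\mathrm b}(p)+(1-p)(1+m/8)+\omega m\le h_{\mathrm b}(p)+\tfrac34(1-p)m.$$
Since $\kappa\le p$, we obtain $\Delta_g\le h_{\mathrm b}(p)-(1-p)m/4\le\log(1+M^{-1/4})$.

3. Otherwise $p(1-p)<4\kappa\omega\le4\zeta_g$, and $\Delta_g\le h_{\mathrm b}(p)\le2\sqrt{p(1-p)}\le4\sqrt{\zeta_g}$.

Averaging over $g$ and applying Jensen's inequality,

$$H(X|G)-\delta m\le\log(1+M^{-1/4})+4\sqrt{\Pr\{Y\notin\mathcal N(X)\}}.$$

The last probability is at most $4Q(2m+1)$ for QAM and is zero for the typewriter channel. ∎
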